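# The optimal cost of dichotomous search with query and travel costs under a uniform prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** An object is uniformly distributed on $(0,n]$. A searcher starts at one end and pays $c_Q>0$ for each left-or-right query at an integer point, and $c_T>0$ per unit of distance, until the object is confined to a unit interval. For fixed costs we expand the minimum expected cost up to an error smaller than any given power of $1/\log n$. The expansion begins with $\frac12c_Tn+\frac43\sqrt{nc_Qc_T}$, so the smaller cost stated by Hassin and Hotovely (1992) for two of their policies cannot be attained. It continues with explicit terms of orders $n^{1/4},n^{1/8},\ldots$ and $\log\log n$, followed by a periodic function of $\log\log n$ that is nonconstant when $c_Q/c_T$ is small. We also give a closed-form policy whose excess cost is at most an absolute constant times $c_Q+c_T$, for all $n$, $c_Q$ and $c_T$.

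**Keywords:** Dichotomous search, dynamic programming, asymptotic expansions

## 1. Introduction

A long buried pipe is blocked at a single unknown point. A crew stationed at one end can drive along the pipe and measure the pressure at equally spaced valves. Each measurement shows on which side of the valve the blockage lies. Frequent measurements are expensive, but with infrequent ones the crew drives far past the blockage and has to return. We ask how cheaply the blocked section can be found, and whether a simple rule comes close to this cost.

Formally, an object is uniformly distributed on $(0,n]$, where $n$ is a positive integer, and the searcher starts at an end point. Moving costs $c_T>0$ per unit of distance. At an integer point the searcher may pay $c_Q>0$ to learn on which side the object is. The search ends when the object is known to lie in a unit interval. We write $F(n)$ for the minimum expected cost, and put $c=c_Q/c_T$ and $y=n/c$. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

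Hassin and Hotovely (1992) studied fixed-step, fixed-ratio and myopic policies for this problem. Their main result assigns the cost $\frac12c_Tn+\sqrt{nc_Qc_T}+o(\sqrt n)$ to the first two. Comparison with the lower bound $\frac12c_Tn+c_Q\log n$ gives them a relative error of $O(1/\sqrt n)$.

Here we analyze the optimum itself. Section 2 estimates the marginal cost of lengthening the interval. Section 3 replaces the dynamic program by a linear equation with a small error, and Section 4 solves this equation. Section 5 locates the optimal query, and Section 6 treats a family of closed-form policies. The analytic part of the main proof is in the Appendix.

To state the results, let $b_0=2$ and $b_k=b_{k-1}/(1+2^{-k})$, so that $b_1=\frac43$, $b_2=\frac{16}{15}$ and $b_3=\frac{128}{135}$. Put

$$b=\lim_{k\to\infty}b_k\approx0.8388,\qquad \kappa=b+\tfrac7{18},\qquad \Psi(y)=\sum_{k\ge1}b_k\left(y^{2^{-k}}-1\right).$$

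We prove that for all $n\ge c$,

$$F(n)=\tfrac12c_Tn+c_Q\left[\Psi(y)+\kappa\log(1+\ln y)+\log(1+c)\right]+O(c_Q+c_T),\tag{1.1}$$

with an absolute implied constant. For fixed costs, the remainder is a smooth periodic function of $\log\ln y$ plus a term that tends to 0, and Theorem 4.1 expands the latter to all orders in $1/\ln y$. We obtain the periodic function as a convergent series involving $F$, not in closed form, and prove that it is nonconstant for small $c$. Formula (1.1) also shows that the coefficient of $\sqrt n$ stated by Hassin and Hotovely is too small; Remark 4.4 identifies the omitted terms.

For $n\ge c$ we determine the optimal step to within $O(1+c)$. Its first two terms are

$$\sqrt{cn}-\tfrac13c^{3/4}n^{1/4}.$$

The policy that uses this step, suitably rounded, and bisects short intervals costs only $O(c_Q+c_T)$ more than the optimum. For fixed costs its relative error is thus $O(1/n)$. Without the second term we get the myopic policy, whose excess cost is $\frac19c_Q\log(1+\ln y)+O(c_Q+c_T)$ for $n\ge c$.

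Dichotomous search is surveyed by Hassin and Sarid (2018). Murakami (1976) treats the minimax version of our problem. Apart from Hassin and Hotovely (1992), the closest work concerns searching a sorted tape. Hu and Wachs (1987) characterize the optimal trees, and Hornick et al. (1990) analyze two classes of algorithms and give a matching lower bound on the average time. (We describe these two papers from their abstracts.) The idea of shortening the steps as the interval shrinks appears in the jump search of Shneiderman (1978). We know of no earlier asymptotic formula for $F(n)$ with bounded error, nor of a closed-form policy proved to have bounded excess cost.

We borrow three ideas. The use of convexity in minimization recurrences follows Fredman and Knuth (1974). Our linear equation is a perturbed pantograph equation, and for the unperturbed equation, log-periodic expansions with the coefficients $\gamma_i$ of Section 4 are due to Kato and McLeod (1971). The probabilistic treatment of such equations goes back to Derfel (1989); see also Bogachev et al. (2008).

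The optimal cost satisfies $F(1)=0$ and, for $n\ge2$,

$$F(n)=\min_{x=1,\ldots,n-1}\left\{c_Q+c_Tx+\frac xnF(x)+\frac{n-x}nF(n-x)\right\}.\tag{1.2}$$

**Definition 1.1.** A *step* is the distance from the searcher to the next query. A *policy* assigns a step in $\{1,\ldots,n-1\}$ to every length $n\ge2$. A step is *optimal for* $n$ if it attains the minimum in (1.2).

From now on we take $c_T=1$ and $c_Q=c$. The general case follows by multiplying all costs by $c_T$. We write

$$s=1+c,\qquad N=s^2/c,\qquad X=\sqrt{cn}.$$

Note that $N\ge\max\{4,s\}$ and $X=s\sqrt{n/N}$. Constants implied by $O(\cdot)$ depend only on the parameters shown as subscripts, and in particular not on $n$ or $c$. We put $\log^+t=\max\{0,\log t\}$.

## 2. Marginal costs

Let $H(0)=0$ and

$$H(n)=n\left(F(n)-\tfrac12n-c\log s\right),\qquad n\ge1.\tag{2.1}$$

Then (1.2) becomes

$$H(n)=\min_{x=1,\ldots,n-1}\left\{cn+x^2+H(x)+H(n-x)\right\},\tag{2.2}$$

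with the same minimizers. Extend $H$ to $[0,\infty)$ by linear interpolation. For real $v>0$, let $f(v)=H(v)/v$, and let $d(v)$ be the left derivative of $H$ at $v$.

**Lemma 2.1.** *$H$ is convex. Consequently $f$ is nondecreasing, and*

$$f(v)\le d(v)\le2f(2v)-f(v).\tag{2.3}$$

**Proof.** From (2.2), $d(2)=d(1)+2c+1$ and $d(3)=d(2)+c$, so $H$ is convex on $[0,3]$. Suppose it is convex on $[0,n]$, where $n\ge3$. Let $x$ and $u$ be optimal for $n+1$ and $n-1$, respectively. Both $x_1=\lfloor(x+u)/2\rfloor$ and $x_2=\lceil(x+u)/2\rceil$ are feasible for $n$.

Among pairs of integers with a given sum, the most balanced pair minimizes the sum of the values of a convex function. Hence

$$x_1^2+H(x_1)+x_2^2+H(x_2)\le x^2+H(x)+u^2+H(u),$$

$$H(n-x_1)+H(n-x_2)\le H(n+1-x)+H(n-1-u).$$

Adding these and using (2.2) gives $2H(n)\le H(n+1)+H(n-1)$. The other claims follow from convexity and $H(0)=0$. □

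We need two elementary bounds, both noted by Hassin and Hotovely. To identify $(j-1,j]$ the searcher must reach the point $\min\{j,n-1\}$, so the expected travel is at least $(n+1)/2-1/n$. Also, the expected number of queries is at least $\log n$. On the other hand, unit steps cost $s((n+1)/2-1/n)$. Thus for integers $n\ge1$,

$$\frac12-\frac1n+c\log\frac ns\le f(n)\le\frac{cn+s}2.\tag{2.4}$$

**Lemma 2.2.** *Let $K\ge1$.*

(i) *For $v>0$, $f(v)\ge-s-c\log^+(s/v)$.*

(ii) *For $0<v\le KN$, $|f(v)|\le O_K(s)+c\log^+(c/v)$.*

(iii) *For $c\le v\le KN$, both $f(v)$ and $d(v)$ are $O_K(s)$.*

**Proof.** The function $f$ is constant on $(0,1]$ and nondecreasing. So (i) follows from (2.4) at the integer $\max\{1,\lfloor v\rfloor\}\ge v/2$.

Since $c\log(s/c)<2$, part (i) gives the lower bound in (ii). For the upper bound it suffices to consider $n=\lceil KN\rceil$. If $c<1$, then $cn\le8K$ and (2.4) applies. If $c\ge1$, then $n\le4Ks$. Bisection gives $F(n)\le c(\log n+1)+n$, and hence $f(n)\le c\log(8K)+2Ks$.

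Part (iii) follows from (ii) and (2.3). □

For positive integers $n$ and $u$, define

$$q(n,u)=\frac{cn}u+u+f(u)=2X+\frac{(u-X)^2}u+f(u).$$

The next lemma shows that an optimal step nearly minimizes $q$.

**Lemma 2.3.** *If $x$ is optimal for $n$, then for every positive integer $u$,*

$$q(n,x)\le d(n)\le q(n,u)+c.$$

**Proof.** By (2.2) and convexity,

$$xq(n,x)=H(n)-H(n-x)\le xd(n),$$

$$ud(n)\le H(n+u)-H(n)\le c(n+u)+u^2+H(u)=u\,(q(n,u)+c).\qquad\square$$

**Lemma 2.4.** *For $v\ge s$,*

$$d(v)=2\sqrt{cv}+O(s^{3/4}v^{1/4}),\qquad f(v)=\tfrac43\sqrt{cv}+O(s^{3/4}v^{1/4}),$$

*and, if $v$ is not an integer,*

$$f'(v)=\tfrac23\sqrt{c/v}+O\left((s/v)^{3/4}\right).$$

**Proof.** Let $n\ge N$ be an integer, so that $X\ge s>1$. Lemma 2.3 with $u=\lceil X\rceil$ gives

$$f(n)\le d(n)\le2X+s+f(\lceil X\rceil).\tag{2.5}$$

We first show that $f(n)\le6\sqrt{cn}+Cs$ for all positive integers $n$, with $C$ absolute. For $n\le64N$ this follows from Lemma 2.2 and monotonicity. For larger $n$ we have $\lceil X\rceil\le2X\le n/4$, so (2.5) and induction give $f(n)\le3X+3X+Cs$.

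By (2.3) and Lemma 2.2(i), it follows that $f(v)$ and $d(v)$ are $O(\sqrt{sv})$ for $v\ge s$. Now (2.5) gives $d(n)\le2X+O(\sqrt{sX})$ for $n\ge N$.

Next, for $X\ge s$ and every $u>0$,

$$\frac{(u-X)^2}{2u}+f(u)\ge-O(s).$$

For $u\ge s$ this follows from Lemma 2.2(i). For $u=s/t$ with $t>1$, the left-hand side is at least $s(t/2-2-\log t)$, and the expression in parentheses is bounded below. Lemma 2.3 therefore shows that an optimal step $x$ for $n\ge N$ satisfies

$$\frac{(x-X)^2}{2x}-O(s)\le d(n)-2X\le O(\sqrt{sX}).\tag{2.6}$$

Since $s\le\sqrt{sX}\le s^{3/4}n^{1/4}$, the estimate of $d$ holds at integers $n\ge N$. It extends to real $v\ge N$ because $d(v)=d(\lceil v\rceil)$. For $s\le v\le N$ it holds because $d(v)$ and $\sqrt{cv}$ are $O(s)$.

Integrating from $s$ to $v$ and using $H(s)=O(s^2)$ gives the estimate of $f$. Finally, $f'(v)=(d(v)-f(v))/v$. □

In particular, $f'(v)=O(\sqrt{s/v})$ for $v\ge s$. Since $f=O(s)$ on $[c,s]$, we have

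$$|f(v)-f(v')|=O(s+|v-v'|),\qquad v,v'\ge c.\tag{2.7}$$

**Lemma 2.5.** *Let $n\ge\max\{2,c\}$, and let $x$ be optimal for $n$. Then*

$$x=X+O(s+\sqrt{sX}),\qquad d(n)=2X+f(X)+O(s).$$

**Proof.** Suppose first that $n\ge KN$, where $K$ is a large absolute constant. By (2.6), $(x-X)^2/x=O(K^{-1/4}X)$. Outside $[X/2,2X]$ this quotient is at least $X/2$. Thus for large $K$ we have $s\le X/2\le x\le2X$.

Write $x=X+t\sqrt{sX}$. The bound on $f'$ gives $f(x)=f(X)+O(s|t|)$. By Lemma 2.3, (2.5) and (2.7),

$$\tfrac12st^2-O(s|t|)\le d(n)-2X-f(X)\le O(s).$$

Hence $t=O(1)$, and both claims follow.

If $n<KN$, then $c\le X\le\sqrt K\,s$, so $X$, $f(X)$ and $d(n)$ are $O(s)$ by Lemma 2.2. Also, either $x<s$, or $x-s\le q(n,x)\le d(n)$. In both cases $x=O(s)$. □

## 3. A linear equation

We now remove the minimization from (2.2). Define

$$\Phi(v)=\int_0^v\left(2\sqrt{ct}+f(\sqrt{ct})+\tfrac7{18}c\right)dt,\qquad R(v)=H(v)-\Phi(v),$$

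and

$$\theta(v)=\min\left\{1,(N/v)^{1/8}\right\},\qquad \xi=X-\tfrac13\sqrt{cX}.$$

**Lemma 3.1.** *Let $B\ge1$ and $n\ge16B^4N$, and let $x$ be an integer with $|x-X|\le B\sqrt{sX}$. Then $2s\le X/2\le x\le2X\le n/2$, and*

$$cn+x^2+H(x)+\Phi(n-x)-\Phi(n)=(x-\xi)^2+O_B(sx\theta(n)).$$

**Proof.** The inequalities follow from $X\ge4B^2s$ and $n\ge16c$. Write $\theta=\theta(n)$, so that $s=X\theta^4$ and $x=X(1+O_B(\theta^2))$.

By Lemma 2.4, $f'=\frac23\sqrt{c/X}+O_B(\theta^3)$ between $x$ and $X$. Hence

$$f(x)=f(X)+\tfrac23\sqrt{c/X}\,(x-X)+O_B(s\theta),$$

and multiplication by $x$ gives

$$H(x)=xf(X)+\tfrac23\sqrt{cX}\,(x-X)+O_B(sX\theta).\tag{3.1}$$

For $0\le h\le x$ we have

$$\sqrt{c(n-h)}=X-\frac{ch}{2X}+O(c^2/X).$$

This number is at least $X/2$ and is within $O(c)$ of $X$, so the value of $f$ there is $f(X)+O(c\theta^2)$. Integrating over $h$, we obtain

$$\begin{aligned}\Phi(n)-\Phi(n-x)&=2Xx-\frac{cx^2}{2X}+xf(X)+\tfrac7{18}cx+O(sX\theta^2)\\&=2Xx+xf(X)-\tfrac19cX+O_B(sX\theta^2).\end{aligned}\tag{3.2}$$

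Finally, $cn+x^2=2Xx+(x-X)^2$. By (3.1) and (3.2), the expression in the lemma equals

$$(x-X)^2+\tfrac23\sqrt{cX}\,(x-X)+\tfrac19cX+O_B(sX\theta).$$

The first three terms add up to $(x-\xi)^2$. □

**Theorem 3.2.** *For all real $v\ge c$, $R(v)=O(sv\theta(v))$.*

**Proof.** By Lemma 2.5 there is an absolute $B\ge2$ such that, for $n\ge N$, the integer $\lfloor\xi\rfloor$ and all optimal steps are within $B\sqrt{sX}$ of $X$. Put $K=16B^4$.

For $c\le v\le KN$, Lemma 2.2 gives $H(v)=O(sv)$ and

$$|\Phi(v)|\le O(sv)+\frac c2\int_0^c\log(c/t)\,dt=O(sv).$$

The claim holds in this range because $\theta(v)\ge K^{-1/8}$.

Let $n>KN$ be an integer. By (2.2) and Lemma 3.1, there is an absolute $C$ such that

$$R(n)\ge R(n-x)-Csx\theta(n)\quad\text{if $x$ is optimal for $n$},$$

$$R(n)\le R(n-x)+Csx\theta(n)\quad\text{if }x=\lfloor\xi\rfloor.$$

In the second line we used $(x-\xi)^2\le1\le sx\theta(n)$. In both lines $n-x\ge n/2\ge N$. The derivative of $v\theta(v)$ is $\frac78\theta(v)$ for $v>N$, so

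$$n\theta(n)-(n-x)\theta(n-x)\ge\tfrac78x\theta(n).$$

Induction now gives $|R(n)|\le C'sn\theta(n)$, for any $C'\ge8C/7$ that covers the initial range.

For nonintegral $v>KN$, Lemma 2.4 gives $R'(v)=O(\sqrt{sv})$. Since $\sqrt{sv}\le sv\theta(v)$, the bound extends from $\lceil v\rceil$ to $v$. □

## 4. The optimal cost

Theorem 3.2 takes a simpler form on a logarithmic scale. For real $z$, let

$$\psi(z)=\Psi(e^z),\qquad w(z)=f(ce^z)-c\psi(z),\qquad r(z)=\frac{R(ce^z)}{ce^z}.$$

All terms of the series for $\psi(z)$ have the sign of $z$. The $k$th term has absolute value at most $\frac43 2^{-k}|z|$ for $z\le0$, and at most $\frac43 2^{1-k}e^{z/2}$ for $z\ge0$. Hence

$$|\psi(z)|\le\tfrac43|z|\quad(z\le0),\qquad 0\le\psi(z)\le\tfrac83e^{z/2}\quad(z\ge0).\tag{4.1}$$

Let $Z,Z_1,Z_2,\ldots$ be independent exponential random variables with mean 1, and define

$$Tg(z)=\mathbf E\,g\left(\frac{z-Z}2\right).$$

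Put $v=ce^z$. Since $ve^{-Z}$ is uniform on $(0,v)$,

$$\Phi(v)/v=\tfrac43ce^{z/2}+\mathbf E\,f\left(ce^{(z-Z)/2}\right)+\tfrac7{18}c.$$

The operator $T$ maps $e^{\alpha z}$ to $e^{\alpha z/2}/(1+\alpha/2)$. By (4.1) we may apply it to $\psi$ term by term, which gives

$$T\psi(z)=\sum_{k\ge1}\left(b_{k+1}e^{2^{-k-1}z}-b_k\right)=\psi(z)-\tfrac43e^{z/2}+b.$$

Combining the last two formulas, we obtain

$$w=Tw+\kappa c+r.\tag{4.2}$$

Let

$$a=1+\ln(N/c)=1+2\ln(1+1/c).$$

Note that $a\ge1$ and $ca\le2s$. Lemma 2.2(ii) and (4.1) give

$$w(z)=O\left(s\max\{1,-z\}\right),\qquad z\le a.\tag{4.3}$$

Moreover,

$$r(z)=O\left(se^{(a-z)/8}\right)\qquad\text{for all real }z.\tag{4.4}$$

For $z\ge0$ this follows from Theorem 3.2, and for $z<0$ from (4.2) and (4.3).

To iterate (4.2), let $S_j=\sum_{i=1}^j2^{-i}Z_i$ for $0\le j\le\infty$, and write $S=S_\infty$. For a function $g$, put

$$g_j(z)=\mathbf E\,g(z-S_j).$$

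By induction, $T^jg(z)=g_j(2^{-j}z)$ for finite $j$. For $t>-2$,

$$\frac1{\mathbf E\,e^{-tS}}=\prod_{i\ge1}(1+2^{-i}t)=\sum_{i\ge0}\gamma_it^i,\qquad \gamma_i=\prod_{l=1}^i\frac1{2^l-1},\tag{4.5}$$

with $\gamma_0=1$. The second equality is Euler's identity; it follows by comparing coefficients, since replacing $t$ by $2t$ multiplies the product by $1+t$.

In particular, $\mathbf E\,e^{S/8}$ is finite, so $r_\infty$ also satisfies (4.4). We can therefore define

$$W(z)=w_\infty(z)+\sum_{l\ge1}r_\infty(2^lz),\qquad z>0.\tag{4.6}$$

Our main theorem says that $W$ and its derivatives describe $w$ to all orders. Its proof is completed in the Appendix.

**Theorem 4.1.** *For every $c>0$ there is an infinitely differentiable function $P_c$ of period 1, bounded by an absolute constant, such that*

$$W(z)=\kappa c\log z+sP_c(\log z).$$

*The optimal cost is*

$$F(n)=\tfrac12n+c\Psi(y)+c\log s+w(\ln y),$$

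*where, for every integer $J\ge1$ and all real $z\ge a$,*

$$w(z)=\sum_{i=0}^{J-1}\gamma_iW^{(i)}(z)+O_J\left(s(a/z)^J\right).$$

*Moreover, $W^{(i)}(z)=O_i(s(a/z)^i)$ for $i\ge1$ and $z\ge a$.*

**Corollary 4.2.** *For all real $v\ge c$,*

$$f(v)=c\Psi(v/c)+\kappa c\log(1+\ln(v/c))+O(s).$$

*In particular, (1.1) holds.*

**Proof.** Put $z=\ln(v/c)$. If $z\ge a$, apply Theorem 4.1 with $J=1$, noting that $0\le\log(1+z)-\log z\le1$. If $0\le z<a$, then $w(z)=O(s)$ by (4.3), and $c\log(1+z)=O(ca)=O(s)$. □

For the remaining lengths $n<c$, bisection shows that $c\log n\le F(n)\le c\log n+2c$. Thus $F(n)$ is determined to within $O(s)$ for all $n$ and $c$.

The next theorem shows that $P_c$ cannot in general be replaced by a constant.

**Theorem 4.3.**

$$\liminf_{c\to0}\,(\max P_c-\min P_c)\ge\tfrac34b.$$

*Hence, for every sufficiently small fixed $c$, the remainder in (1.1) has no limit as $n\to\infty$.*

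**Proof.** All limits are taken as $c\to0$. Put $L=\ln(1/c)$, so that $a=2L+O(1)$. At $z=3L/2$ and $z=2L$, the series in (4.6) is $O(c^{1/8})$, and $c\log z\to0$. Since $P_c$ is uniformly bounded and $s\to1$, at these two points we have

$$P_c(\log z)=w_\infty(z)+o(1).$$

Let $V=e^{-S}$. By (4.5), $\mathbf E\,V=b/2$ and $\mathbf E\sqrt V=3b/4$.

At $z=3L/2$, the lower bound in (2.4) and monotonicity give

$$\mathbf E\,f(c^{-1/2}V)\ge\frac12-\mathbf E\,\frac1{\max\{1,\lfloor c^{-1/2}V\rfloor\}}-c\log s=\frac12-o(1),$$

by bounded convergence. Also $c\Psi(c^{-3/2}V)\le\frac83c^{1/4}$ by (4.1). Thus $w_\infty(3L/2)\ge\frac12-o(1)$.

At $z=2L$, the upper bound in (2.4), applied at $\lceil V/c\rceil$, gives

$$\mathbf E\,f(V/c)\le\tfrac12+\tfrac14b+o(1).$$

For $c\le1$ we have $(V/c^2)^{2^{-k}}-1\ge-2^{-k}S$. Using this for the terms $k\ge2$ of $\Psi$, we get

$$c\Psi(V/c^2)\ge\tfrac43\sqrt V-\tfrac43c(1+S).$$

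Thus $w_\infty(2L)\le\frac12+\frac14b-b+o(1)$, which proves the inequality.

For fixed $c$, the sequence $\log\ln(n/c)$ tends to infinity with increments tending to 0. Hence every value of $P_c$ is a limit point of $P_c(\log\ln(n/c))$, and the last claim follows from Theorem 4.1. □

**Remark 4.4.** For fixed $c$, Lemma 2.4 already gives $F(n)=\frac12n+\frac43\sqrt{cn}+O_c(n^{1/4})$. No policy can therefore have the cost $\frac12n+\sqrt{cn}+o(\sqrt n)$ stated in formula (2.3) and Theorem 3.8 of Hassin and Hotovely (1992). Both derivations omit a travel term of order $\sqrt n$.

With a fixed step $\alpha\sqrt n$, the first pass ends on average about half a step beyond the object. Including this distance changes the coefficient of $\sqrt n$ to $\alpha+c/(2\alpha)\ge\sqrt{2c}$. Since $\sqrt2>\frac43$, these policies exceed the optimum by an amount of order $\sqrt n$.

For the fixed ratio $p=2\sqrt{c/n}$, their formula (3.5) replaces $(n-1)/(2(1-p))$ by $n/2$. This drops a term asymptotic to $\sqrt{cn}$.

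## 5. Optimal policies

The expansion of the cost yields an expansion of the optimal step.

**Theorem 5.1.** *For $n\ge\max\{2,c\}$, every optimal step satisfies*

$$\begin{aligned}x&=c\Big(y^{1/2}-\sum_{k\ge1}2^{-k-1}b_k\,y^{2^{-k-1}}\Big)+O(s)\\&=c\left(y^{1/2}-\tfrac13y^{1/4}-\tfrac2{15}y^{1/8}-\tfrac8{135}y^{1/16}-\cdots\right)+O(s).\end{aligned}$$

**Proof.** Let $K$ be as in the proof of Theorem 3.2. For $y\ge1$ the main term lies between 0 and $X$. If $n\le KN$, both the main term and $x$ are therefore $O(s)$, by Lemma 2.5.

Suppose $n>KN$. By Lemma 3.1, the steps $x\pm1$ are feasible. Comparing them with $x$ in (2.2) gives

$$d(n-x)-d(x+1)-1\le2x\le d(n-x+1)-d(x)+1.$$

Put $Y=\sqrt{cX}=cy^{1/4}$. For $m\in\{n-x,n-x+1\}$ we have $|\sqrt{cm}-X|\le cx/X\le2c$. For $m\in\{x,x+1\}$ we have $|\sqrt{cm}-Y|\le c|m-X|/Y=O(s)$. Applying Lemma 2.5 and (2.7) to these four values of $m$, we obtain

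$$2x=2X+f(X)-2Y-f(Y)+O(s).$$

Now apply Corollary 4.2 at $X$ and $Y$. The two logarithmic terms differ by at most $\kappa c$. Since $b_{k-1}-b_k=2^{-k}b_k$,

$$\Psi(y^{1/2})-\Psi(y^{1/4})-2(y^{1/4}-1)=-\sum_{k\ge1}2^{-k}b_k\left(y^{2^{-k-1}}-1\right).$$

The result follows because $\sum_k2^{-k}b_k$ converges. □

## 6. Corrected myopic policies

For $0\le\beta\le\frac12$, let $\pi_\beta$ be the policy whose step is $\lfloor n/2\rfloor$ when $n\le c$, and otherwise

$$\max\left\{1,\min\left\{\left\lfloor\sqrt{cn}-\beta c^{3/4}n^{1/4}\right\rfloor,\lfloor n/2\rfloor\right\}\right\}.$$

Here $n$ is the length of the current interval. Let $F_\beta(n)$ be the expected cost of $\pi_\beta$. The policy $\pi_0$ is the myopic policy used in the computations of Hassin and Hotovely (1992).

Define $H_\beta$ from $F_\beta$ as in (2.1). Then $H_\beta(1)=H(1)$ and, if $x$ is the step of $\pi_\beta$,

$$H_\beta(n)=cn+x^2+H_\beta(x)+H_\beta(n-x).\tag{6.1}$$

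**Lemma 6.1.** *For $K\ge1$ and $1\le n\le KN$, $F_\beta(n)-F(n)=O_K(s)$.*

**Proof.** Suppose $c<1$. Unrolling (6.1) gives $nH(1)$ plus $n-1$ terms of the form $cm+x^2$, where $m\le n$ and $x^2\le\max\{1,cm\}$. Each such term is at most $8K$. Since $H(n)\ge nH(1)$, the claim follows.

Suppose $c\ge1$, so that $n\le4Kc$. At a length $m$ with $c<m\le4Kc$,

$$\sqrt{cm}-\beta c^{3/4}m^{1/4}\ge\tfrac12\sqrt{cm}\ge m/(4\sqrt K).$$

The step therefore lies between $m/(8\sqrt K)$ and $m/2$. After $O_K(1)$ queries the length is at most $c$, and at most $\lceil\log n\rceil$ further queries are made. Each query shortens the interval by at least the distance just traveled, so the total travel is less than $n$. Thus $F_\beta(n)\le c\log n+O_K(c)$, while $F(n)\ge c\log n$. □

**Theorem 6.2.** *For $0\le\beta\le\frac12$ and all integers $n\ge c$,*

$$F_\beta(n)-F(n)=\left(\beta-\tfrac13\right)^2c\log(1+\ln y)+O(s).$$

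**Proof.** Put $\sigma=(\beta-\frac13)^2$. For $v\ge c$ define

$$\lambda(v)=\log(1+\ln(v/c)),\qquad \eta(v)=\theta(v)+\frac1{1+\ln(v/c)},$$

and for integers $n\ge c$ let

$$D(n)=H_\beta(n)-\Phi(n)-\sigma cn\lambda(n).$$

By Theorem 3.2 it suffices to show that $D(n)=O(sn)$. For $n\le256N$ this follows from Lemma 6.1, Theorem 3.2 and the bound $c\lambda(n)=O(ca)=O(s)$.

Let $n>256N$. The integer $x=\lfloor X-\beta\sqrt{cX}\rfloor$ satisfies the assumptions of Lemma 3.1 with $B=2$. In particular $2s\le x\le n/2$, so $x$ is the step of $\pi_\beta$. Since $x-\xi=(\frac13-\beta)\sqrt{cX}+O(1)$,

$$(x-\xi)^2=\sigma cX+O(1+\sqrt{cX})=\sigma cx+O(sx\theta(n)).\tag{6.2}$$

Put $z=\ln y$. Then $z/2-\ln2\le\ln(x/c)\le z/2$, so $\lambda(n)-\lambda(x)=1+O(1/(1+z))$. Also, $\lambda'=O(1/(n(1+z)))$ on $[n/2,n]$. Hence

$$n\lambda(n)-x\lambda(x)-(n-x)\lambda(n-x)=x+O\left(\frac x{1+z}\right).\tag{6.3}$$

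We now combine (6.1)–(6.3), Lemma 3.1, and the estimate $\Phi(x)=H(x)+O(sx\theta(x))$ of Theorem 3.2. The terms $\sigma cx$ cancel. Since $\eta$ is nonincreasing, we get

$$D(n)-D(x)-D(n-x)=O(sx\eta(x)).\tag{6.4}$$

Next, $\theta(x)\ge\theta(n/2)=2^{1/8}\theta(n)$, and $1+\ln(x/c)\le\frac34(1+z)$. Therefore $\eta(n)\le2^{-1/8}\eta(x)$, and

$$x\eta(x)+(n-x)\eta(n-x)-n\eta(n)\ge(1-2^{-1/8})\,x\eta(x).\tag{6.5}$$

By (6.4) and (6.5), for a large absolute constant $C$, both functions $D^\pm(n)=\pm D(n)+Csn\eta(n)$ satisfy

$$D^\pm(n)\le D^\pm(x)+D^\pm(n-x).$$

Both $x$ and $n-x$ are at least $c$. By induction, the upper bound $D^\pm(n)\le O(sn)$ extends from $c\le n\le256N$ to all $n\ge c$, with the same constant. Since $\eta\ge0$, this gives $|D(n)|=O(sn)$. □

Taking $\beta=\frac13$, and using Lemma 6.1 for $n<c$, we obtain the following.

**Corollary 6.3.** *There is an absolute constant $C$ such that, for all $c_Q,c_T>0$ and all $n\ge1$,*

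$$F_{1/3}(n)\le F(n)+C(c_Q+c_T).$$

*For $n\ge2$ the relative error $(F_{1/3}(n)-F(n))/F(n)$ is at most $2C(1+c)/n$. For every other $\beta\in[0,\frac12]$ and fixed costs, the excess cost of $\pi_\beta$ is of exact order $\log\log n$.*

In particular, for fixed costs the myopic policy has relative error of exact order $(\log\log n)/n$, against $1/\sqrt n$ for the fixed-step policies of Remark 4.4. This agrees with the tables of Hassin and Hotovely, where the myopic policy does best at moderate values of $c$, although their asymptotic estimates rank it last.

## Appendix

**Lemma A.1.** *Let $g$ be continuous on the real line, and suppose that for some $z$ and $M$ we have $|g(u)|\le Me^{(z-u)/8}$ for all $u\le z$. Then $g_\infty$ is infinitely differentiable, $g_\infty^{(i)}(z)=O_i(M)$ for $i\ge0$, and for all integers $J\ge1$ and $j\ge0$,*

$$g_j(z)=\sum_{i=0}^{J-1}\gamma_i2^{-ij}g_\infty^{(i)}(z)+O_J(2^{-jJ}M).\tag{A.1}$$

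**Proof.** By continuity, the hypothesis also holds at any other value of $z$, with another $M$. Since $\mathbf E\,e^{S/8}<\infty$, every $g_j$ is continuous and satisfies the assumed bound with $O(M)$ in place of $M$.

For finite $j\ge1$,

$$g_j(u)=2^j\int_{-\infty}^ue^{-2^j(u-t)}g_{j-1}(t)\,dt,$$

so $g_j'=2^j(g_{j-1}-g_j)$. It follows that $g_i$ is $i$ times continuously differentiable, and that its derivatives up to order $i$ are fixed linear combinations of $g_0,\ldots,g_i$.

For $i\le j\le\infty$ we have $g_j(u)=\mathbf E\,g_i(u-(S_j-S_i))$. Dominated convergence allows us to differentiate $i$ times under the expectation. This gives

$$g_j^{(i)}(u)=O_i\left(Me^{(z-u)/8}\right),\qquad u\le z,\quad i\le j\le\infty.\tag{A.2}$$

The claims about $g_\infty$ follow. So does (A.1) for $j<J$, because all its terms are then $O_J(M)$.

Let $j\ge J$. Write $S=S_j+2^{-j}S'$, where $S'$ is distributed as $S$ and is independent of $S_j$. Put $\mu_l=\mathbf E(-S)^l/l!$. By Taylor's theorem, (A.2), and the finiteness of $\mathbf E(S^le^{S/8})$ for every $l$, we have for $i<J$

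$$g_\infty^{(i)}(z)=\mathbf E\,g_j^{(i)}(z-2^{-j}S')=\sum_{l=0}^{J-i-1}\mu_l2^{-jl}g_j^{(i+l)}(z)+O_J\left(2^{-j(J-i)}M\right).$$

Multiply by $\gamma_i2^{-ij}$ and sum over $i<J$. By (4.5), the power series $\sum\gamma_it^i$ and $\sum\mu_lt^l$ are reciprocal. All derivatives of $g_j$ of positive order therefore cancel, and (A.1) remains. □

**Proof of Theorem 4.1.** The formula for $F(n)$ in terms of $w$ follows from (2.1) and the definition of $w$. We prove the other claims in two parts.

(i) We first establish the properties of $W$. By (4.3), (4.4) and Lemma A.1, the functions $w_\infty$ and $r_\infty$ are smooth, and $r_\infty^{(i)}(u)=O_i(se^{(a-u)/8})$. Thus (4.6) may be differentiated term by term any number of times.

Evaluate (4.2) at $2z-S$ and take expectations. Since $(S+Z)/2$ is distributed as $S$,

$$w_\infty(2z)=w_\infty(z)+\kappa c+r_\infty(2z).$$

Substitution in (4.6) gives

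$$W(2z)=W(z)+\kappa c.\tag{A.3}$$

Hence $P_c(t)=(W(2^t)-\kappa ct)/s$ is smooth and has period 1.

Let $a/2<\zeta\le a$, and for $l\ge1$ put $m_l=e^{-(2^{l-1}-1)/8}$. By (4.3), Lemma A.1 applies to $w$ at $\zeta$ with $M=O(s)$. By (4.4) and the inequality $2^l\zeta-a\ge2^{l-1}-1$, it applies to $r$ at $2^l\zeta$ with $M=O(sm_l)$. Since $\sum_l2^{il}m_l$ converges for every $i$,

$$W^{(i)}(\zeta)=w_\infty^{(i)}(\zeta)+\sum_{l\ge1}2^{il}r_\infty^{(i)}(2^l\zeta)=O_i(s).\tag{A.4}$$

Also $c|\log\zeta|=O(ca)=O(s)$. As $\log\zeta$ ranges over a full period, $P_c$ is bounded by an absolute constant.

Every $z\ge a$ can be written as $z=2^k\zeta$, with $\zeta$ as above and $k\ge0$ an integer. Then $2^{-k}\le a/z$. By (A.3),

$$W(z)=\kappa ck+W(\zeta),\qquad W^{(i)}(z)=2^{-ik}W^{(i)}(\zeta)\quad(i\ge1).\tag{A.5}$$

With (A.4), this proves the bounds on the derivatives.

(ii) We now compare $w$ with $W$. Iterating (4.2) $k$ times gives

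$$w(z)=\kappa ck+w_k(\zeta)+\sum_{l=1}^kr_{k-l}(2^l\zeta).$$

By Lemma A.1,

$$w_k(\zeta)=\sum_{i<J}\gamma_i2^{-ik}w_\infty^{(i)}(\zeta)+O_J(2^{-kJ}s),$$

and for $1\le l\le k$,

$$r_{k-l}(2^l\zeta)=\sum_{i<J}\gamma_i2^{i(l-k)}r_\infty^{(i)}(2^l\zeta)+O_J\left(2^{(l-k)J}sm_l\right).$$

For $l>k$, the sum on the right of the last formula is itself $O_J(2^{(l-k)J}sm_l)$. We may therefore add these sums over all $l\ge1$. Using (A.4) and (A.5), we obtain

$$w(z)=\sum_{i<J}\gamma_iW^{(i)}(z)+O_J\Big(2^{-kJ}s\Big(1+\sum_{l\ge1}2^{lJ}m_l\Big)\Big).$$

The series converges and $2^{-k}\le a/z$, so the error is $O_J(s(a/z)^J)$. □
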